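# Large Deviations Beyond Latin Hypercube Sampling: The Sample Size Needed to Filter Out Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Latin Hypercube sampling filters out the main effects of an integrand in any dimension, and it retains almost all of Monte Carlo's exponential bounds. We study how many samples are needed to do the same for interactions. Consider any family of interactions of bounded order, with each input resolved into $q$ strata. We ask for a sampling method that reduces the variance of these interactions by a fixed factor and keeps a fixed fraction $\kappa\in(0,1)$ of the Monte Carlo Chernoff exponent for *every* integrand. Let $D_q$ be the largest number of interaction cells per input over all subsets of the inputs. We show that order $D_q$ samples suffice, and that order $D_q/\log q$ samples are necessary once $q$ exceeds a constant. The constants depend only on $\kappa$, the variance factor and the order. For fixed large $q$ this determines the sample size, up to constants, for every such family. It is of order $d^{t-1}$ for all interactions of order at most $t$ among $d$ inputs, and is independent of $d$ for sparse families. For fixed $q$ the upper bound is attained by Latin hypercubes. The construction also gives a single sequence that keeps the fraction $\kappa$ at every sample size and converges superexponentially for every integrand whose moment generating function is finite everywhere.

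## 1 Introduction

Let $h:[0,1]^d\to\mathbb R$ be integrable, and consider estimating $\mu=\int h$ by

$$\frac1n S_n(h)=\frac1n\sum_{i=1}^n h(Z_i),$$

where each $Z_i$ is uniformly distributed on $[0,1]^d$. We call such a collection $Z_1,\dots,Z_n$ a *design*. Under Monte Carlo sampling the points are independent, and for $b>\mu$,

$$\mathbb P\left(S_n(h)/n\ge b\right)\le \exp\left(-nI^{MC}(b)\right),\tag{1}$$

where $I^{MC}$ is Cramér's rate function. This bound needs no smoothness and does not involve $d$. For that reason it underlies the sample size estimates of stochastic optimization (Shapiro and Homem-de-Mello 2000; Kleywegt, Shapiro, and Homem-de-Mello 2001). Those estimates carry over to other designs when a substitute for (1) is available (Homem-de-Mello 2008).

Latin Hypercube sampling (LHS), due to McKay, Beckman, and Conover (1979), asymptotically removes the additive part of $h$ from the variance (Stein 1987). Drew and Homem-de-Mello (2012) showed that, under regularity conditions, LHS satisfies (1) for separable and for monotone integrands, and converges superexponentially for separable ones. An inequality of Bristiel and Caputo (2024) implies that LHS satisfies (1) for all integrands, with the exponent multiplied by a factor that tends to one uniformly in $d$ (see Section 2.2).

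LHS does not filter out interactions. Randomized orthogonal arrays (Owen 1992), the Latin hypercubes built from them (Tang 1993) and scrambled nets (Owen 1997) do, but the standard guarantees for these methods concern the variance. This leads to our question: *which interactions can $n$ points filter out, if the exponential bounds are to survive for every integrand?*

The answer is, roughly, $n$ degrees of freedom per input. Let $\mathcal U$ be a nonempty family of nonempty subsets of $\{1,\dots,d\}$, each with at most $t$ elements, and divide each input into $q$ equal strata. Define

$$D_q(\mathcal U):=\max_{\emptyset\ne J\subseteq\{1,\dots,d\}}\ \frac1{|J|}\sum_{u\in\mathcal U,\ u\subseteq J}q^{|u|}.\tag{2}$$

Fix $\kappa,\varepsilon\in(0,1)$. Let $n^*$ be the smallest size of a design with the following two properties:

- It satisfies the Chernoff bound behind (1) with $\kappa I^{MC}$ in place of $I^{MC}$, for every integrand (Definition 1).
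- Its variance on the $q$-level interactions in $\mathcal U$ is at most $\varepsilon$ times that of Monte Carlo (Definition 2).

Our main result, Theorems 2 and 4, is that

$$c\,\frac{D_q(\mathcal U)}{\log q}\ \le\ n^*\ \le\ C\,D_q(\mathcal U)\qquad\text{for all }q\ge q_0,\tag{3}$$

where $c$, $C$ and $q_0$ depend only on $t,\kappa,\varepsilon$. The upper bound holds for every $q\ge2$, whereas the lower bound fails without some restriction on $q$. LHS is the case of singletons, where $D_q=q$.

For fixed $q$, the upper bound can be attained by a Latin hypercube (Theorem 3). Its columns are dependent, and in general this is unavoidable. When $d$ is large compared with $\log n$, a design with independent columns that gains a fixed percentage on all two-factor interactions keeps only a fraction $O(1/d)$ of the exponent (Theorem 5).

A simple example shows what is gained. Let

$$h(z)=\frac{2}{\sqrt{d-1}}\sum_{j=1}^{d-1}\cos(\pi z^j)\cos(\pi z^{j+1}).$$

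This function has mean zero, variance one and no additive part, and the variance of its LHS estimator is at least $1/n$. Theorem 1 gives a sequence for which

$$\mathbb P\left(|S_n(h)/n|\ge\delta\right)\le 2\exp\left(-(1-\kappa)n^2\delta^2/8\right)$$

for all $n$, whatever the value of $d$. The same sequence satisfies (1) with exponent $\kappa I^{MC}$ for every other integrand.

The closest earlier results come from discrepancy theory. Harshaw, Sävje, Spielman, and Zhang (2024) quantify a trade-off between balance and robustness for random signs. Bansal (2019) combines linear constraints with Chernoff-type bounds in randomized rounding. Dwivedi and Mackey (2024) and Bansal and Jiang (2025) obtain quadrature rules by thinning an independent sample. For interactions of order at most $t$, Chen, Jiang, and Kirk (2025, Theorem 3.3) prove a mean square error bound of order

$$\frac{\log n}{n}\,\sigma_{>t}^2+\frac{d^{\,t}\log^{t+1}(dn)}{n^2}\,\sigma_{SO}^2 ,\tag{4}$$

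where $\sigma^2_{>t}$ is the variance of the higher-order terms and $\sigma_{SO}$ is a norm of smoothness $1/2$. The factor $d^t$ is the total number of interactions, while (3) involves the number per input. Under slightly more smoothness, Proposition 2 replaces $d^t$ by $d^{t-1}$ and removes the logarithms. We know of no earlier lower bound of the form (3).

The paper proceeds as follows. Section 2 gives the definitions and some known results. Section 3 constructs one column of the design, and Section 4 assembles the columns and proves the upper bounds. Section 5 proves the lower bounds. Section 6 contains examples, including two-stage stochastic programs, and Section 7 concludes.

## 2 Background

### 2.1 Large Deviations

Given a design and an integrand $h$, let

$$\phi_n(\theta)=\frac1n\log\mathbb E\,e^{\theta S_n(h)},\qquad \phi^{MC}(\theta)=\log\int e^{\theta h},$$

and let $I(n,\cdot)$ and $I^{MC}$ be their convex conjugates. Markov's inequality gives $\mathbb P(S_n(h)/n\ge b)\le e^{-nI(n,b)}$ for $b>\mu$, and likewise for the lower tail. Drew and Homem-de-Mello (2012) compare designs through the inequality $I(n,x)\ge I^{MC}(x)$. We allow a constant factor, but require the comparison for all integrands. Throughout, $\|\cdot\|_p$ denotes the $L^p$ norm for the uniform probability measure.

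**Definition 1** *A design is $\kappa$-efficient, where $0<\kappa\le1$, if for every measurable $f\ge0$,*

$$\mathbb E\prod_{i=1}^n f(Z_i)\le\|f\|_{1/\kappa}^{\,n}.\tag{5}$$

Taking $f=e^{\theta h}$ gives $\phi_n(\theta)\le\kappa\phi^{MC}(\theta/\kappa)$, and hence $I(n,x)\ge\kappa I^{MC}(x)$. By convex duality and truncation, the validity of this last inequality for all bounded $h$ and all $x$ is equivalent to (5). Thus a $\kappa$-efficient design has all the Chernoff bounds of $\kappa n$ independent samples.

### 2.2 Latin Hypercube Sampling

The $j$th *column* of a design is $(Z_1^j,\dots,Z_n^j)$. A design is a *Latin hypercube* if, almost surely, every column has one entry in each interval $[(c-1)/n,c/n)$. In LHS the columns are independent, the intervals are assigned by uniform permutations, and the positions within the intervals are independent and uniform.

The following is a restatement of the permanent inequality of Bristiel and Caputo (2024, Corollary 1.14).

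**Lemma 1** *Let $\sigma$ be a uniform permutation of $\{1,\dots,m\}$, $m\ge2$, and let $\kappa_m=\log(m!)/(m\log m)$. For nonnegative functions $f_1,\dots,f_m$ on $\{1,\dots,m\}$ and $p\ge1/\kappa_m$,*

$$\mathbb E\prod_i f_i(\sigma(i))\le\prod_i\|f_i\|_p .$$

Since the $f_i$ may differ, the lemma can be applied to one column at a time, with the remaining columns held fixed. Jensen's inequality takes care of the positions within the intervals. It follows that LHS is $\kappa_n$-efficient in every dimension. Note that $\kappa_n\to1$.

### 2.3 Interactions

For a nonempty $u\subseteq\{1,\dots,d\}$, let $V_q(u)$ be the span of the products $\prod_{j\in u}f_j(z^j)$, where each $f_j$ has mean zero and is constant on each of the $q$ equal strata of $[0,1]$. These spaces are mutually orthogonal and have dimension $(q-1)^{|u|}$. Let $V_q(\mathcal U)=\bigoplus_{u\in\mathcal U}V_q(u)$.

**Definition 2** *A design $\varepsilon$-filters $V_q(\mathcal U)$ if $\operatorname{Var}S_n(h)\le\varepsilon n\|h\|_2^2$ for every $h\in V_q(\mathcal U)$.*

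We will use the orthonormal cosine basis $e_k(z)=\prod_j e_{k_j}(z^j)$, $k\in\mathbb N_0^d$, where $e_0=1$ and $e_m(z)=\sqrt2\cos(\pi mz)$ for $m\ge1$. We write $\hat h(k)=\int he_k$ and $u(k)=\{j:k_j\ne0\}$. A finite linear combination of the $e_k$ is called a *cosine polynomial*. These are uniformly dense in $C([0,1]^d)$ by the Stone–Weierstrass theorem.

**Lemma 2** *If $f:[0,1]\to\mathbb R$ is constant on each of the $q$ strata and $R\ge1$ is an integer, then $\sum_{k\ge2qR}\hat f(k)^2\le\|f\|_2^2/R$.*

**Proof.** Let $f_1,\dots,f_q$ be the values of $f$. For $k\ge1$,

$$\hat f(k)=\frac{2\sqrt2}{\pi k}\sin\frac{\pi k}{2q}\sum_c f_c\cos\frac{\pi k(c-1/2)}q ,$$

so $\hat f(k)^2\le8(\pi k)^{-2}\,|\sum_cf_ce^{\mathrm i\pi kc/q}|^2$. Over any $2q$ consecutive values of $k$, the squared moduli add up to $2q\sum_cf_c^2=2q^2\|f\|_2^2$. Hence the block $2ql\le k<2q(l+1)$ contributes at most $4\|f\|_2^2/(\pi l)^2$. The claim follows from $\sum_{l\ge R}l^{-2}\le2/R$. □

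## 3 The One-Dimensional Case

We first construct a single column. The function to be balanced is allowed to change from one sample to the next, because in Section 4 it will depend on the earlier columns. Fix $\kappa\in(0,1)$ and put $\alpha=1-\kappa$.

Each sample will be the endpoint of a Brownian motion on a circle. These motions are coupled through a chain of auxiliary Brownian motions, in such a way that the accumulated error telescopes. The telescoping is the idea of the Gaussian fixed point walks of Liu, Sah, and Sawhney (2022) and Chewi, Gerber, Rigollet, and Turner (2022). The use of Itô's formula to split a random vector into two Gaussian ones appears in Song (2026, Lemma 2.4). Our treatment of arbitrary integrands follows the stochastic proof of hypercontractivity by Neveu (1976). The next lemma allows the two arguments to be run together.

**Lemma 3** *Let $v_1,\dots,v_n$ lie in the unit ball of a Euclidean space $E$, and let $\rho_i=(1-\alpha|v_i|^2)^{1/2}$. For $(r_0,\xi)\in E\times\mathbb R^n$ define recursively*

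$$p_i=\sqrt\alpha\,\langle v_i,r_{i-1}\rangle+\rho_i\xi_i,\qquad r_i=r_{i-1}-2\sqrt\alpha\,p_iv_i .$$

*Then, for any $c\in\mathbb R^n$ and $b\in E$, the linear functional $(r_0,\xi)\mapsto\sum_i(c_i+\langle b,v_i\rangle)p_i$ has squared norm at most $|c|^2/\kappa+|b|^2/\alpha$.*

**Proof.** Since $\rho_i^2\ge\kappa$,

$$\begin{aligned}|r_i|^2-|r_{i-1}|^2&=-4p_i(p_i-\rho_i\xi_i)+4(1-\rho_i^2)p_i^2\\&=4\rho_ip_i\xi_i-4\rho_i^2p_i^2\ \le\ 2\xi_i^2-2\kappa p_i^2 .\end{aligned}$$

Summing over $i$ gives $\kappa|p|^2\le|\xi|^2+(|r_0|^2-|r_n|^2)/2$. Also,

$$\alpha\Big|\sum_ip_iv_i\Big|^2=\frac{|r_0-r_n|^2}4\le\frac{|r_0|^2+|r_n|^2}2 .$$

Adding these, we get $\kappa|p|^2+\alpha|\sum_ip_iv_i|^2\le|r_0|^2+|\xi|^2$. The result now follows from the Cauchy–Schwarz inequality. □

**Proposition 1** *Let $E$ be a finite-dimensional Euclidean space, and for $i\ge1$ let $F_i(z)=\sum_{m=1}^K a_{im}e_m(z)$. Assume that for each $i$ the vectors $a_{i1},\dots,a_{iK}\in E$ are orthogonal, that $|a_{im}|^2\le\omega_m$, and that $2\sum_m\omega_m\le\Lambda$.*

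*Then for each $T>0$ there are Uniform$(0,1)$ random variables $Z_1,Z_2,\dots$ such that, for all $n$, all $b\in E$ and all positive continuous functions $f_1,\dots,f_n$ on $[0,1]$,*

$$\mathbb E\prod_{i=1}^n f_i(Z_i)\,e^{\langle b,F_i(Z_i)\rangle}\le\exp\left(\frac{\Lambda|b|^2}{2\alpha}+n|b|\sqrt\Lambda\,e^{-T/2}\right)\prod_{i=1}^n\|f_i\|_{1/\kappa}.\tag{6}$$

**Proof.** If all the $\omega_m$ vanish, independent samples satisfy (6). Otherwise, for $\tau\in[0,T]$ and $x\in\mathbb R$, put

$$\tilde F_i(\tau,x)=\sqrt2\sum_m a_{im}e^{-m^2(T-\tau)/2}\cos(mx),\qquad \ell(\tau)^2=2\sum_m\omega_m m^2e^{-m^2(T-\tau)} .$$

The function $\tilde F_i$ solves the backward heat equation. By orthogonality,

$$|\partial_x\tilde F_i(\tau,x)|\le\ell(\tau),\qquad\int_0^T\ell^2\,d\tau\le\Lambda,\qquad|\tilde F_i(0,x)|\le\sqrt\Lambda\,e^{-T/2}.\tag{7}$$

*The construction.* Take a standard Brownian motion $W_0$ in $E$, scalar Brownian motions $B_1,B_2,\dots$, and starting points $X_1(0),X_2(0),\dots$ uniform on $[0,2\pi]$, all independent. For $i=1,2,\dots$ in turn, solve

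$$\begin{aligned}dX_i&=\sqrt\alpha\,\langle v_i,dW_{i-1}\rangle+(1-\alpha|v_i|^2)^{1/2}\,dB_i,\\ dW_i&=dW_{i-1}-2\sqrt\alpha\,v_i\,dX_i,\end{aligned}\tag{8}$$

where $v_i=\partial_x\tilde F_i(\tau,X_i(\tau))/\ell(\tau)$ and $W_i(0)=0$.

Suppose inductively that $W_{i-1}$ is a standard Brownian motion in the common filtration, given by stochastic integrals against $W_0,B_1,\dots,B_{i-1}$. Since $1-\alpha|v_i|^2\ge\kappa$, the coefficients in (8) are bounded and Lipschitz in $X_i$, so a unique strong solution exists. The quadratic variation rate of $X_i$ is $1$. That of $W_i$ is $\mathrm{Id}-4\alpha v_iv_i^{\top}+4\alpha v_iv_i^\top=\mathrm{Id}$. By Lévy's characterization both processes are Brownian motions, which continues the induction.

In particular, $X_i(T)$ is uniform modulo $2\pi$. Let $\psi(x)=\pi^{-1}\arccos(\cos x)$ and set $Z_i=\psi(X_i(T))$. Then $Z_i$ is Uniform$(0,1)$, and $F_i(Z_i)=\tilde F_i(T,X_i(T))$.

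*The inequality.* Let $G_i(\tau,x)$ be the bounded solution of the backward heat equation with $G_i(T,x)=f_i(\psi(x))^{1/\kappa}$. Put $y_i=\partial_x\log G_i(\tau,X_i(\tau))$. The martingale $G_i(\tau,X_i(\tau))$ is bounded away from $0$ and $\infty$, so $\mathbb E\int_0^T y_i^2\,d\tau<\infty$. Itô's formula gives

$$\log f_i(Z_i)=\kappa\log G_i(0,X_i(0))+\kappa\int_0^Ty_i\,dX_i-\frac\kappa2\int_0^Ty_i^2\,d\tau,$$

$$\langle b,F_i(Z_i)\rangle=\langle b,\tilde F_i(0,X_i(0))\rangle+\int_0^T\ell\,\langle b,v_i\rangle\,dX_i .$$

Consider the martingale $N=\sum_{i\le n}\int(\kappa y_i+\langle\ell b,v_i\rangle)\,dX_i$. The recursion (8) is that of Lemma 3, with $(dW_0,dB_1,\dots,dB_n)$ in place of $(r_0,\xi)$. Therefore

$$\langle N\rangle_T\le\kappa\sum_i\int_0^Ty_i^2\,d\tau+\frac{\Lambda|b|^2}\alpha .$$

Together with (7), this shows that the product on the left of (6) is at most

$$e^{N_T-\langle N\rangle_T/2}\,\exp\left(\frac{\Lambda|b|^2}{2\alpha}+n|b|\sqrt\Lambda\,e^{-T/2}\right)\prod_iG_i(0,X_i(0))^\kappa .$$

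Given the starting points, the first factor has expectation at most one. The starting points are independent, and Jensen's inequality gives $\mathbb E\,G_i(0,X_i(0))^\kappa\le(\int f_i^{1/\kappa})^\kappa=\|f_i\|_{1/\kappa}$. This proves (6). □

## 4 The Multi-Dimensional Case

### 4.1 An Exponential Inequality

We now generate the columns one after another, and assign each basis function to the last input on which it depends. The loss of efficiency does not accumulate over the columns, and each column has its own budget $\Lambda$.

Given weights $w_k\ge0$, $k\in\mathbb N_0^d\setminus\{0\}$, and a function $g\in L^2$ with mean zero, define

$$\Lambda(w):=\max_{1\le j\le d}\ \sum_{k:\ \max u(k)=j}2^{|u(k)|}w_k,\qquad \|g\|_w^2:=\sum_{k\ne0}\frac{\hat g(k)^2}{w_k},$$

with the convention $0/0=0$.

**Theorem 1** *Let $\kappa\in(0,1)$ and suppose $\Lambda=\Lambda(w)<\infty$. There is a sequence $Z_1,Z_2,\dots$ of uniformly distributed points of $[0,1]^d$ such that, for every $n$, every measurable $h$, and every $g\in L^2$ with mean zero and $\|g\|_w<\infty$,*

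$$\log\mathbb E\,e^{S_n(h)}\ \le\ \kappa n\log\int e^{(h-g)/\kappa}\ +\ \frac{\Lambda\|g\|_w^2}{2(1-\kappa)} .\tag{9}$$

*In particular, $Z_1,\dots,Z_n$ is $\kappa$-efficient for every $n$. If $h\in L^2$, then also*

$$\operatorname{Var}S_n(h)\le\frac n\kappa\operatorname{Var}(h-g)+\frac{\Lambda\|g\|_w^2}{1-\kappa}.\tag{10}$$

**Proof.** Fix an integer $T\ge1$, and let $\mathcal K_j=\{k\ne0:\max u(k)=j,\ \max_lk_l\le T\}$. Given columns $1,\dots,j-1$, generate column $j$ by the construction of Proposition 1, using fresh randomness, $E=\mathbb R^{\mathcal K_j}$ and

$$F_i(z)=\Big(\sqrt{w_k}\ e_{k_j}(z)\prod_{l<j}e_{k_l}(Z_i^l)\Big)_{k\in\mathcal K_j}.$$

The vector $a_{im}$ is supported on $\{k:k_j=m\}$, so these vectors are orthogonal for different $m$. We may take $\omega_m=\sum_{k\in\mathcal K_j,\,k_j=m}2^{|u(k)|-1}w_k$, and then $2\sum_m\omega_m\le\Lambda$. Each $Z_i^j$ is uniform given the earlier columns, so each $Z_i$ is uniform on the cube.

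Suppose first that $r:=h-g$ is continuous and that $g$ is a cosine polynomial. Take $T$ larger than all the frequencies of $g$. Write $g=\sum_jg_j$, where $g_j$ collects the terms with $k\in\mathcal K_j$. Let $b_j=(\hat g(k)/\sqrt{w_k})_{k\in\mathcal K_j}$, so that $\sum_j|b_j|^2=\|g\|_w^2$. Define

$$f^{(j)}(z^1,\dots,z^j)=\Big(\int e^{r/\kappa}\,dz^{j+1}\cdots dz^d\Big)^\kappa,\qquad 0\le j\le d .$$

By (6), the conditional expectation of $e^{S_n(g_j)}\prod_if^{(j)}(Z_i)$ given the first $j-1$ columns is at most

$$\exp\left(\frac{\Lambda|b_j|^2}{2\alpha}+n|b_j|\sqrt\Lambda\,e^{-T/2}\right)\prod_if^{(j-1)}(Z_i).$$

Applying this for $j=d,d-1,\dots,1$ yields (9) with the additional term $nd\|g\|_w\sqrt\Lambda\,e^{-T/2}$ on the right.

The space $([0,1]^d)^{\mathbb N}$ is compact and metrizable, so the laws just constructed converge weakly along some sequence $T\to\infty$. The limit law has uniform marginals, and it satisfies (9) for every $n$, every continuous $r$ and every cosine polynomial $g$ with mean zero and $\|g\|_w<\infty$. We take this law as our sequence.

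Because the marginals are uniform, convergence almost everywhere on the cube implies almost sure convergence at the sample points. Hence (9) extends to bounded measurable $r$ by dominated convergence, and to general $r$ by truncation and Fatou's lemma. Keeping $r$ fixed, it extends to general $g$ by Fatou's lemma along an almost everywhere convergent sequence of partial sums. Taking $g=0$ gives efficiency.

Finally, for bounded $r$ and polynomial $g$, replace $(h,g)$ by $(\theta h,\theta g)$ in (9). The two sides agree to first order at $\theta=0$, and comparing the second-order terms gives (10). The general case follows by approximation in $L^2$. □

Inequality (9) says that the plain sample average does as well as $\kappa n$ independent samples with the control variate $g$, up to a penalty that does not grow with $n$. The sampler does not need to know $g$. If $\|h-\mu\|_w<\infty$, applying (9) with both functions equal to $\theta(h-\mu)$ and optimizing over $\theta$ gives

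$$\mathbb P\left(|S_n(h)/n-\mu|\ge\delta\right)\le2\exp\left(-\frac{(1-\kappa)n^2\delta^2}{2\Lambda\|h-\mu\|_w^2}\right).\tag{11}$$

For the example of Section 1, give weight one to the $d-1$ frequencies present and weight zero to all others. Then $\Lambda=4$ and $\|h\|_w=1$.

### 4.2 Filtering a Family of Interactions

From now on, $\mathcal U$ is a nonempty family of nonempty subsets of $\{1,\dots,d\}$, each of size at most $t$.

**Theorem 2** *Let $\kappa,\varepsilon\in(0,1)$. There is a constant $C=C(t,\kappa,\varepsilon)$ with the following property. For every $d$, $\mathcal U$ and $q\ge2$ there is a sequence whose first $n$ points form a $\kappa$-efficient design for every $n$, and $\varepsilon$-filter $V_q(\mathcal U)$ for every $n\ge C\,D_q(\mathcal U)$.*

**Proof.** Write $D_q=D_q(\mathcal U)$. For any nonempty $J$ we have

$$\sum_{j\in J}\ \sum_{u\in\mathcal U:\ j\in u\subseteq J}q^{|u|}\le t|J|D_q,$$

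so the inner sum is at most $tD_q$ for some $j\in J$. Starting from the set of all inputs, we repeatedly remove such a $j$ and give it the largest unused label. After this relabeling,

$$\sum_{u\in\mathcal U:\ \max u=j}q^{|u|}\le tD_q\qquad\text{for every }j .$$

Let $R=\lceil2t/(\kappa\varepsilon)\rceil$. Put $w_k=1$ if $u(k)\in\mathcal U$ and $\max_jk_j<2qR$, and $w_k=0$ otherwise. Then $\Lambda\le(4R)^t\,tD_q$. We use the sequence of Theorem 1.

Let $h=\sum_uh_u$ with $h_u\in V_q(u)$, and let $g$ be the orthogonal projection of $h$ on the span of $\{e_k:w_k=1\}$. The coefficients of $h_u$ vanish unless $u(k)=u$. Applying Lemma 2 to each variable of each $h_u$ gives $\|h-g\|_2^2\le(t/R)\|h\|_2^2$. Also $\|g\|_w\le\|h\|_2$. By (10),

$$\operatorname{Var}S_n(h)\le\left(\frac{\varepsilon n}2+\frac{(4R)^t\,tD_q}{1-\kappa}\right)\|h\|_2^2 .$$

So we may take $C=2t(4R)^t/(\varepsilon(1-\kappa))$. □

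The design can also be made exactly Latin. We do this by treating a small Latin hypercube as a single sample point, and then merging the small hypercubes as in the sliced designs of Qian (2012).

**Theorem 3** *Let $\kappa,\varepsilon\in(0,1)$ and $q\ge2$. There are constants $m$ and $C'$, depending only on $t,\kappa,\varepsilon,q$, such that the following holds for every $d$ and $\mathcal U$. If $n\ge C'D_q(\mathcal U)$ is a multiple of $m$, then there is a $\kappa$-efficient Latin hypercube of size $n$ that $\varepsilon$-filters $V_q(\mathcal U)$.*

**Proof.** Choose a multiple $m$ of $q$ such that $\kappa_l\ge\sqrt\kappa$ for all $l\ge m$, and write $n=mn'$. We have $D_{m!}\le(m!)^tD_q$ and $D_q\ge1$. Hence, for $C'$ large enough, $n'\ge m$ and Theorem 2 provides a $\sqrt\kappa$-efficient design $Y_1,\dots,Y_{n'}$ that $(\varepsilon/m)$-filters $V_{m!}(\mathcal U)$.

Identify the $m!$ strata of $[0,1]$ with the permutations of $\{1,\dots,m\}$. A point $y\in[0,1]^d$ then determines $d$ permutations, and hence $m$ cells $c_1(y),\dots,c_m(y)$ of the grid of mesh $1/m$. For uniform $y$ these are the cells of an LHS of size $m$. We place one point in each cell $c_i(Y_l)$. In every column, each of the $m$ coarse strata then holds $n'$ points. We assign these points to the $n'$ subintervals of length $1/n$ by a uniform permutation and position them uniformly, making all choices independently. The result is a Latin hypercube with uniformly distributed points.

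For $h\in V_q(\mathcal U)$, let $\bar h(y)=\sum_{i\le m}h(c_i(y))$. Then $\bar h\in V_{m!}(\mathcal U)$ and $\|\bar h\|_2\le m\|h\|_2$. Therefore

$$\operatorname{Var}S_n(h)=\operatorname{Var}\sum_l\bar h(Y_l)\le\frac\varepsilon m\,n'm^2\|h\|_2^2=\varepsilon n\|h\|_2^2 .$$

To check efficiency, let $f\ge0$, and let $F(c)^{1/\kappa}$ be the average of $f^{1/\kappa}$ over the cell $c$. Put $P(y)=\prod_{i\le m}F(c_i(y))$. Then

$$\mathbb E\prod_{i\le n}f(Z_i)\le\mathbb E\prod_{l\le n'}P(Y_l)\le\Big(\int P^{1/\sqrt\kappa}\Big)^{\sqrt\kappa\,n'}\le\Big(\int f^{1/\kappa}\Big)^{\kappa mn'} .$$

The first inequality is Lemma 1 with $p=1/\kappa$, applied column by column to the permutations of size $n'$. The second is the efficiency of $(Y_l)$. The third is the $\sqrt\kappa$-efficiency of LHS of size $m$. □

### 4.3 One Sequence for All Integrands

If all the weights are positive, a single sequence handles interactions of every order. The superexponential convergence of LHS for separable functions then extends to all functions with finite exponential moments.

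**Proposition 2** *Fix $d$, $\kappa\in(0,1)$ and $a>1/2$. There is a sequence, $\kappa$-efficient for every $n$, with the following properties.*

*(a) For all $n$, $t$ and $h\in L^2$,*

$$\operatorname{Var}\frac{S_n(h)}n\le\frac{\sigma_{>t}^2}{\kappa n}+\frac{(4\zeta(2a))^t\,d^{\,t-1}}{(1-\kappa)n^2}\sum_{1\le|u(k)|\le t}\hat h(k)^2\prod_{j\in u(k)}k_j^{2a},$$

*where $\sigma_{>t}^2=\sum_{|u(k)|>t}\hat h(k)^2$ and $\zeta$ is the Riemann zeta function.*

*(b) If $\int e^{\theta h}<\infty$ for all $\theta\in\mathbb R$, then for every $\delta>0$,*

$$\lim_{n\to\infty}\frac1n\log\mathbb P\left(|S_n(h)/n-\mu|\ge\delta\right)=-\infty .$$

**Proof.** Apply Theorem 1 with

$$w_k=d^{\,1-|u(k)|}\prod_{j\in u(k)}\frac{k_j^{-2a}}{4\zeta(2a)} .$$

At most $d^{s-1}$ sets of size $s$ have a given largest element, so $\Lambda\le\sum_{s\ge1}2^{-s}=1$. Part (a) is (10) with $g=\sum_{1\le|u(k)|\le t}\hat h(k)e_k$.

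For (b), fix $\theta$. Every centered cosine polynomial has finite norm $\|\cdot\|_w$. So for any cosine polynomial $g$, (9) gives

$$\limsup_n\phi_n(\theta)\le\theta\int g+\kappa\log\int e^{\theta(h-g)/\kappa}.$$

Let $g$ converge boundedly and almost everywhere to the truncation of $h$ at $\pm M$, and then let $M\to\infty$. By dominated convergence the right-hand side tends to $\theta\mu$. Markov's inequality now bounds the limit superior in (b) by $-\theta\delta$ for every $\theta>0$. □

## 5 Lower Bounds

### 5.1 Arbitrary Designs

Let $n\ge2$, and let $c_i\in\{1,\dots,q\}^d$ list the strata that contain $Z_i$. Choose an ordered pair $i\ne i'$ uniformly, independently of the design. Set $A_j=1$ if $c_i^j=c_{i'}^j$, and $A_j=0$ otherwise. Let $\nu$ be the law of this *agreement pattern* $(A_1,\dots,A_d)$. Under Monte Carlo it equals $\nu^0$, the law of independent Bernoulli$(1/q)$ variables. We write $\nu_J$ for the marginal on $J$, and $H(\cdot\,|\,\cdot)$ for relative entropy.

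As in the theory of Delsarte (1973), the average variance on $V_q(u)$ is a linear function of $\nu$. We will show that efficiency keeps every marginal of $\nu$ close to that of $\nu^0$, while filtering forces them apart.

**Lemma 4** *If the design is $\kappa$-efficient and $q\ge8$, then for every nonempty $J$,*

$$H(\nu_J\,|\,\nu^0_J)\le\delta|J|,\qquad\text{where }\ \delta:=\frac{2\log q}{\kappa(n-1)} .$$

**Proof.** We consider only the coordinates in $J$. Let $A(c,y)$ be the agreement pattern of two cells $c$ and $y$, and let $\mathbf 1$ be the all-ones pattern. By Cauchy–Schwarz, at least $n^2q^{-|J|}$ ordered pairs of points agree on all of $J$, counting the $n$ diagonal pairs. Hence $\nu_J(\mathbf 1)\ge\nu_J^0(\mathbf 1)-1/(n-1)$.

Let $\varrho=d\nu_J/d\nu_J^0$. Let $f$ equal $\varrho$, except that $f(\mathbf 1)=\max(\varrho(\mathbf 1),1)$. By the previous paragraph, $\int f\,d\nu_J^0\le1+1/(n-1)$.

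For a fixed $y\in\{1,\dots,q\}^J$, put $P_y=\prod_if(A(c_i,y))^\kappa$. The agreement pattern of a uniform point with $y$ has law $\nu_J^0$, so (5) gives

$$\mathbb EP_y\le\left(1+\frac1{n-1}\right)^{\kappa n}\le e^2 .$$

Since $f\ge\varrho$ and $f(\mathbf 1)\ge1$, for each $i'$ we have

$$\kappa\sum_{i\ne i'}\log\varrho(A(c_i,c_{i'}))\le\log P_{c_{i'}}\le\log\sum_yP_y .$$

Average over $i'$, take expectations, and apply Jensen's inequality on the right. This gives $\kappa(n-1)H(\nu_J|\nu_J^0)\le|J|\log q+2$. Finally, $2\le\log q$. □

The next lemma bounds the total negative correlation that such a law can have. Its starting point, that small entropy forces small biases, is familiar from the entropic proof of Chang's inequality (Impagliazzo, Moore, and Russell 2014). Here we need a one-sided bound that applies to products over an arbitrary family of sets.

**Lemma 5** *Let $0<p\le1/4$. Suppose $(A_1,\dots,A_N)\in\{0,1\}^N$ is a random vector whose marginal on each $J$ has relative entropy at most $\delta|J|$ with respect to independent Bernoulli$(p)$ variables. Put $Y_j=A_j-p$ and $Y_u=\prod_{j\in u}Y_j$. Then, for any family $\mathcal V$ of $M$ subsets of size $s\ge1$,*

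$$-\sum_{u\in\mathcal V}\mathbb EY_u\ \le\ 9\sqrt p\,\delta sM+\sqrt{(4p)^s\,N\,\delta sM}.\tag{12}$$

**Proof.** Let $\deg(j)$ be the number of sets of $\mathcal V$ that contain $j$. Label the coordinates so that $\deg(j)$ is nonincreasing. Let $m_j=\mathbb E[Y_j\mid A_1,\dots,A_{j-1}]$, and let $H_j$ be the expected relative entropy of Bernoulli$(p+m_j)$ with respect to Bernoulli$(p)$. For any family of sets $\mathcal W$, write $H(\mathcal W)=\sum_{v\in\mathcal W}\sum_{j\in v}H_j$.

By the chain rule, $\sum_{j\le l}H_j\le\delta l$ for every $l$. Since the degrees are nonincreasing, summation by parts gives

$$H(\mathcal V)=\sum_j\deg(j)H_j\le\delta\sum_j\deg(j)=\delta sM.\tag{13}$$

The relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(p)$ has second derivative at least $1/x$. So at $x=p+m$ it is at least $m^2/(2\max(p,p+m))$. Split $m_j=m_j'+m_j''$, where $m_j''=m_j$ if $m_j>p$ and $m_j''=0$ otherwise. Then

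$$\mathbb Em_j^2\le2H_j,\qquad\mathbb E(m_j')^2\le4pH_j,\qquad\mathbb Em_j''\le4H_j.\tag{14}$$

*A second moment bound.* We claim that if $\mathcal W$ is a family of $b$ distinct sets, each of size $r\ge0$, and $L=\sum_{v\in\mathcal W}Y_v$, then

$$\mathbb EL^2\le(4p)^rb+12\,b\,H(\mathcal W).\tag{15}$$

For $r=0$ this holds because $L=b\le1$. For $r\ge1$ we use induction. Let

$$\mathcal W_j=\{v\setminus\{j\}:v\in\mathcal W,\ \max v=j\},\qquad b_j=|\mathcal W_j|,\qquad L_j=\sum_{v\in\mathcal W_j}Y_v .$$

Then $L_j$ depends only on $A_1,\dots,A_{j-1}$, and $|L_j|\le b_j$. Also $\sum_jb_j=b$ and

$$H(\mathcal W)=\sum_j\big(b_jH_j+H(\mathcal W_j)\big).\tag{16}$$

Write $L=\sum_j(Y_j-m_j)L_j+\sum_jm_jL_j$. The terms of the first sum are orthogonal, and the conditional variance of $Y_j$ is at most $p+m_j\le2p+m_j''$. By (14), the first sum therefore has second moment at most $\sum_j(2p\,\mathbb EL_j^2+4b_j^2H_j)$. The square of the second sum is at most $b\sum_jb_jm_j^2$, whose mean is at most $2b\sum_jb_jH_j$. Hence

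$$\mathbb EL^2\le4p\sum_j\mathbb EL_j^2+12\,b\sum_jb_jH_j .$$

The induction hypothesis, $4p\le1$ and (16) now give (15).

*The mean.* Apply the same decomposition to $\mathcal W=\mathcal V$. The left side of (12) equals $-\sum_j\mathbb E[m_jL_j]$. A negative product $Y_v$ has a factor equal to $-p$, so $Y_v\ge-p$ always, and $L_j\ge-pb_j$. By (14),

$$-\sum_j\mathbb E[m_j''L_j]\le4p\sum_jb_jH_j\le4pH(\mathcal V).$$

By (14)–(16) and two applications of Cauchy–Schwarz,

$$\begin{aligned}-\sum_j\mathbb E[m_j'L_j]&\le\sum_j\sqrt{4pb_jH_j}\ \sqrt{(4p)^{s-1}+12H(\mathcal V_j)}\\&\le\sqrt{4pH(\mathcal V)}\ \sqrt{N(4p)^{s-1}+12H(\mathcal V)}\\&\le\sqrt{(4p)^sNH(\mathcal V)}+7\sqrt p\,H(\mathcal V).\end{aligned}$$

Adding the two bounds and using $4p\le2\sqrt p$ and (13), we obtain (12). □

We can now prove the converse of Theorem 2.

**Theorem 4** *Let $\kappa\in(0,1]$ and $\varepsilon\in(0,1)$, and suppose that*

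$$q\ge8\qquad\text{and}\qquad\frac{\sqrt q}{\log q}\ge\frac{36\,t\,2^t}{\kappa(1-\varepsilon)} .\tag{17}$$

*If a $\kappa$-efficient design of size $n$ $\varepsilon$-filters $V_q(\mathcal U)$, then*

$$n\ \ge\ \frac{\kappa(1-\varepsilon)^2}{8\,t^2\,16^t}\cdot\frac{D_q(\mathcal U)}{\log q}.$$

**Proof.** A single point gives no variance reduction, so $n\ge2$. Let $p=1/q$, and define $Y_u$ from the agreement pattern as in Lemma 5.

Let $u\in\mathcal U$, and let $(\varphi_l)$ be an orthonormal basis of $V_q(u)$. The kernel $\sum_l\varphi_l(z)\varphi_l(z')$ is a product over $j\in u$. Its $j$th factor is $q-1$ if $z^j$ and $z'^j$ share a stratum, and $-1$ otherwise. Consequently,

$$n(q-1)^{|u|}+n(n-1)q^{|u|}\,\mathbb EY_u=\sum_l\operatorname{Var}S_n(\varphi_l)\le\varepsilon n(q-1)^{|u|}.$$

With $\eta=(1-\varepsilon)2^{-t}$, it follows that $-\mathbb EY_u\ge\eta/(n-1)$.

Let $J$ attain the maximum in (2), and put $N=|J|$. For some $s\le t$, the family $\mathcal V$ of those $u\in\mathcal U$ with $u\subseteq J$ and $|u|=s$ has a size $M$ that satisfies $q^sM/N\ge D_q(\mathcal U)/t$. Lemmas 4 and 5 give

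$$\frac{\eta M}{n-1}\le\frac{18\,tM\log q}{\kappa\sqrt q\,(n-1)}+\left(\frac{2t\,4^tNM\log q}{\kappa\,q^s(n-1)}\right)^{1/2}.$$

By (17), the first term on the right is at most half of the left side. Subtracting it and squaring, we get

$$n-1\ge\frac{\kappa\eta^2}{8t\,4^t\log q}\cdot\frac{q^sM}N ,$$

which implies the claim. □

### 5.2 Designs with Independent Columns

Randomized orthogonal arrays, orthogonal array-based Latin hypercubes, scrambled nets and shifted lattice rules all start from a fixed array and randomize its columns independently. We show that in high dimension no such method can filter all pairs and remain efficient. Let $\chi=1$ on $[0,1/2)$ and $\chi=-1$ on $[1/2,1]$. Then $\chi(z^j)\chi(z^l)\in V_q(\{j,l\})$ for every even $q$.

**Theorem 5** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Suppose that a design has independent columns, that $d\ge C_\gamma\log(2n)$, and that the average of $\operatorname{Var}S_n(\chi(z^j)\chi(z^l))$ over $j\ne l$ is at most $(1-\gamma)n$. Then:*

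*(a) There is an indicator function $h$ such that*

$$\mathbb P\left(S_n(h)/n-\mu\ge\gamma/256\right)\ge\frac\gamma8\exp\left(-\frac{C_\gamma\,n\log(2n)}d\right).$$

*(b) If the design is $\kappa$-efficient, then $\kappa\le C_\gamma/d$.*

**Proof.** Let $x_j=(\chi(Z_i^j))_{i\le n}$ and $\Sigma_j=\mathbb E\,x_jx_j^\top$, so that $\operatorname{tr}\Sigma_j=n$. By independence, the variances in the statement equal $\operatorname{tr}(\Sigma_j\Sigma_l)$. Let $P_j$ be the projection on the eigenvectors of $\Sigma_j$ with eigenvalue above $\gamma d/2$. Its rank is at most $2n/(\gamma d)$. With $\Sigma_j'=(\mathrm{Id}-P_j)\Sigma_j$,

$$\frac1n\Big(\sum_j\operatorname{tr}\Sigma_j'\Big)^2\le\sum_{j,l}\operatorname{tr}(\Sigma_j'\Sigma_l')\le d^2(1-\gamma)n+d\cdot\frac{\gamma d}2\,n .$$

So the average of $\operatorname{tr}\Sigma'_j$ is at most $(1-\gamma/4)n$, and the average of $\mathbb E|P_jx_j|^2$ is at least $\gamma n/4$.

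Given $m\le d$, let $J$ consist of the $m$ columns for which $\mathbb E|P_jx_j|^2$ is largest. The variable $\sum_{j\in J}|P_jx_j|^2$ is at most $nm$ and has mean at least $\gamma nm/4$. It is therefore at least $\gamma nm/8$ with probability at least $\gamma/8$.

The direct sum of the ranges of the $P_j$, $j\in J$, has dimension $k\le2nm/(\gamma d)$. Its unit sphere has a $1/2$-net with at most $5^k$ elements. Put $\rho=\gamma/128$. By the pigeonhole principle there is a fixed $n\times m$ matrix, with rows $a_i$ satisfying $\sum_i|a_i|^2=1$, such that

$$\sum_i\langle a_i,\chi_J(Z_i)\rangle\ge2\sqrt{\rho nm}\tag{18}$$

with probability at least $(\gamma/8)5^{-k}$. Here $\chi_J(z)=(\chi(z^j))_{j\in J}$.

Let $h$ be the indicator of the set of $z$ such that $\langle a_i,\chi_J(z)\rangle>|a_i|\sqrt{\rho m}$ for some $i$. Hoeffding's inequality gives $\mu\le ne^{-\rho m/2}$. Separating the points with $h(Z_i)=1$ from the others and using Cauchy–Schwarz, we bound the left side of (18) by $\sqrt{mS_n(h)}+\sqrt{\rho mn}$. Thus

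$$\mathbb P\left(S_n(h)\ge\rho n\right)\ge\frac\gamma8\,5^{-2nm/(\gamma d)}.\tag{19}$$

For (a), take $m=\lceil(2/\rho)\log(2n/\rho)\rceil$. This is at most $d$ when $C_\gamma$ is large, and it gives $\mu\le\rho/2$.

For (b), take $m=d$, so that $\mu\le e^{-\rho d/4}$ when $C_\gamma$ is large. Applying (5) to $f=\exp(\kappa\rho d\,h/4)$ bounds the probability in (19) by $2^{\kappa n}e^{-\kappa\rho^2nd/4}$. Comparing the two bounds gives

$$\kappa\rho^2d/4\le\log2+\log(8/\gamma)+(2/\gamma)\log5 .\qquad\square$$

## 6 Examples

**Example 1: Sparse interactions.** If each input belongs to at most $\Delta$ sets of $\mathcal U$, then $D_q\le\Delta q^t$. If $\mathcal U$ consists of the singletons and the edges of a planar graph, then $D_q\le q+3q^2$. In both cases the sample sizes in Theorems 2 and 3 do not depend on $d$, although the number of filtered functions grows with $d$.

**Example 2: All interactions of order at most $t$.** For $d\ge t$, the quantity $D_q$ is of order $q^td^{t-1}$. For fixed $q$ satisfying (17), the minimal sample size $n^*$ is therefore of order $d^{t-1}$.

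The lower bound is caused by the exponential bounds, and does not hold for filtering alone. To see this, take $t=3$, an odd prime $q$, and a nonsquare $\lambda\in\mathbb F_q$. The $q^2$ points $(x,y,x^2-\lambda y^2)$ of $\mathbb F_q^3$ contain no three on a line, and the same is true of the $k$-fold product of this set. Evaluating all affine functions on the product gives a classical orthogonal array of strength three (see Hedayat, Sloane, and Stufken 1999). It has $d=q^{2k}$ columns and $n=qd^{3/2}$ rows. Once randomized, it integrates $V_q(\mathcal U)$ exactly. Theorem 4 shows that, under (17) and for large $d$, no randomization that preserves this property is $\kappa$-efficient.

**Example 3: A restriction on $q$ is needed.** Let $d$ be even, and let $\mathcal U$ consist of the pairs $\{j,l\}$ with $j\le d/2<l$. Then $D_q\ge q^2d/4$. Draw one uniform point, and shift its first $d/2$ coordinates by $i/q$ modulo one, for $i=1,\dots,q$. These $q$ points integrate $V_q(\mathcal U)$ exactly, and they are $(1/q)$-efficient by Hölder's inequality. So the conclusion of Theorem 4 fails when $q\le1/\kappa$.

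**Example 4: Two-stage stochastic linear programs.** Consider $\min_{y\in\mathcal Y}\mathbb E\,\Psi(y,X)$. Assume that $\mathcal Y$ is a polytope, that $\Psi(\cdot,x)$ is finite, convex and piecewise linear on $\mathcal Y$, and that the minimizer $y^*$ is unique. Assume also that $X=X(z)$ has independent components with finite support, generated by inverse transform.

Subdivide $\mathcal Y$ into finitely many polytopes on which all the functions $\Psi(\cdot,x)$ are affine, and let $\mathcal Y_0$ be the set of their vertices. Put $h_y(z)=\Psi(y,X(z))-\Psi(y^*,X(z))$. The sampled problem has $y^*$ as its unique solution exactly when $S_n(h_y)>0$ for all $y\in\mathcal Y_0\setminus\{y^*\}$. Under Monte Carlo, the probability that this fails has exponential rate $\beta=\min_y I^{MC}_{h_y}(0)$, the minimum being over the same vertices.

Under the sequence of Proposition 2, which does not depend on $\Psi$, the failure probability is at most

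$$|\mathcal Y_0|\,\min\left(e^{-\kappa\beta n},\ 2e^{-cn^2}\right)\qquad\text{for every }n,$$

where $c>0$ depends on the problem and on the sequence. The first bound follows from efficiency. For the second, each $h_y$ is bounded, continuous almost everywhere, and has positive mean. It therefore lies above a cosine polynomial with positive mean, and we apply (11) to that polynomial. No separability is needed.

## 7 Conclusions

We have studied which interactions can be filtered out by a design that keeps a fixed fraction of Monte Carlo's Chernoff exponent for all integrands. For interactions of bounded order and a large enough number $q$ of strata, the required sample size is governed by $D_q$, the number of interaction cells per input. Latin Hypercube sampling is the simplest case of this rule. Filtering all pairs in high dimension requires dependence between the columns.

Several questions remain. The bounds in (3) differ by a factor $\log q$. We have not optimized the constants, and there is a gap between condition (17) and the obstruction in Example 3. Our upper bounds require $\kappa<1$. Theorem 4 uses efficiency for all integrands, including those that describe rare events, and we do not know whether a Hoeffding-type bound alone forces the same sample size. Finally, the sequence of Theorem 1 is a weak limit of the explicit diffusions (8), and we have not analyzed the cost of simulating it.
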